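# The Price of Calibration: Near-Tight Regret for Approximate Thompson Sampling under Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy ensemble POETS is motivated by the regret bound of exact KL-regularized Thompson sampling, and is linked to that bound by evidence that its implicit advantages are calibrated. We determine how much of the bound calibration can deliver. We consider Gaussian priors and learners that act on a sampled reward function, centered at the exact posterior mean and rescaled by an inflation factor. Suppose every pairwise advantage is subgaussian and within Kolmogorov distance $\varepsilon$ of its posterior law. For priors of rank at most $2d$ on at most $2^{d+1}$ actions, the worst-case soft regret under the best inflation is

$$\min\{\lambda d\sqrt T,\ \lambda^2d/\beta\},\qquad \lambda=\sqrt{d/\log(1/\varepsilon)},$$

up to a factor $O(\log T)$. This holds for large $d$, horizons $d^2\le T\le e^{cd}$, errors $e^{-cd}\le\varepsilon\le\varepsilon_0$, and KL coefficients $\beta\le1/(32\sqrt d)$. Recovering the rate of exact sampling therefore takes nearly exponential accuracy. The lower bound holds against adaptive inflation, and also for finite ensembles. Finally, for every fixed $k$ and small $\beta$, a sampler that is exact on every set of $k$ actions can have linear regret for exponentially many rounds if it is not inflated. With inflation $12$, exact pairwise advantages suffice for every Gaussian prior with bounded variances.

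## 1 Introduction

Thompson sampling explores by acting on a draw from the posterior. At the scale of language models, that draw has to be approximated. POETS (Menet, Krause and Rahimi, 2026) approximates it with an ensemble of policies, each of which encodes a reward function up to an additive constant.

The case for POETS has two parts. First, its authors prove that exact KL-regularized Thompson sampling under a Gaussian prior has soft regret

$$O\big(\sqrt{T\gamma_T\log|\mathcal A|}\big).\tag{1}$$

Second, they present evidence that the ensemble's uncertainty about *advantages*, that is, reward differences, is calibrated. They leave open how approximation error affects regret.

We ask whether calibration can close this gap. Calibration constrains a few actions at a time, whereas the action played depends on the whole sampled reward vector. Our contributions, all for Gaussian priors and samplers with the exact posterior mean, are the following.

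1. We construct a prior and an $\varepsilon$-calibrated sampler that, for small $\beta$, lose a factor $\sqrt{\log|\mathcal A|/\log(1/\varepsilon)}$ against (1), up to $\sqrt{\log T}$. No rescaling of the samples avoids the loss (Theorem 1).
2. We prove that the loss is never larger, under a mild tail condition and with suitable inflation (Theorem 2). In linear bandits, the rate interpolates between $d\sqrt T$ and $d^{3/2}\sqrt T$.
3. We show that without inflation, no fixed order of exact calibration implies (1) (Theorem 3).

## 2 Preliminaries

**Setting.** The action set $\mathcal A$ is finite with $|\mathcal A|\ge2$, the reference policy $\pi_{ref}$ has full support, and $\beta>0$. Put

$$J(\pi,r)=\langle\pi,r\rangle-\beta D_{KL}(\pi\|\pi_{ref}),\qquad F(r)=\max_\pi J(\pi,r)=\beta\log\sum_a\pi_{ref}(a)e^{r(a)/\beta}.$$

The maximizer is $\pi_r\propto\pi_{ref}e^{r/\beta}$. The reward vector $r$ has a Gaussian prior with variances at most $1$. In round $t$ the learner draws $a_t\sim\pi_t$ and observes $r(a_t)$ plus independent $N(0,1)$ noise. Its soft regret is

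$$R_T=\sum_{t\le T}\mathbb E[F(r)-J(\pi_t,r)].$$

**Information gain.** The history includes any auxiliary randomness of the learner. Given the history before round $t$, the posterior is $N(\mu_t,\Sigma_t)$, with standard deviations $\sigma_t(a)$. Let $\gamma_T$ be the largest mutual information between $r$ and $T$ observations. Every action sequence satisfies

$$\textstyle\sum_{t\le T}\sigma_t^2(a_t)\le3\gamma_T\tag{2}$$

(Srinivas et al., 2010; Lemma 2 of Menet et al.). A prior covariance of rank $D$ has $\gamma_T\le\frac D2\log(1+T)$.

**Notation.** At a fixed history, $G\sim N(0,\Sigma_t)$, and $s(a,b)$ is the standard deviation of $G_a-G_b$. We write $\Phi$ for the standard normal distribution function. The constants $c,C,\varepsilon_0>0$ are absolute.

## 3 Method

### 3.1 Calibrated samplers and inflation

A *sampler* assigns to each history the law of a mean-zero vector $X\in\mathbb R^{\mathcal A}$, drawn independently of $r$ given the history. With *inflation* $\kappa\ge0$, the learner plays

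$$\pi_t=\pi_{\mu_t+\kappa X}.$$

Exact Thompson sampling is the case $X\sim N(0,\Sigma_t)$ and $\kappa=1$. An $n$-member ensemble makes $X$ uniform on $n$ vectors. Inflation needs no reward model, since $\pi_{\mu+\kappa X}\propto\pi_\mu^{1-\kappa}\pi_{\mu+X}^{\kappa}$.

**Definition 1 (Calibration).** Put $Z_{ab}=(X_a-X_b)/s(a,b)$ when $s(a,b)>0$, and require $X_a=X_b$ otherwise. A sampler is *$\varepsilon$-calibrated* if, at every history,

$$\max_{a,b}\sup_x|\mathbb P(Z_{ab}\le x)-\Phi(x)|\le\varepsilon\qquad\text{and}\qquad\mathbb E\max_{a,b}Z_{ab}^2\le16\log|\mathcal A|.$$

It is *subgaussian* if $\mathbb Ee^{xZ_{ab}}\le e^{x^2/2}$ for all $x$ and all such pairs.

For a subgaussian sampler, a union bound gives

$$\mathbb E\max_{a,b} Z_{ab}^2\le4\log|\mathcal A|+2\le7\log|\mathcal A|.\tag{3}$$

In particular, the second condition in the definition is automatic when $\varepsilon=0$.

The next proposition says how much inflation makes a calibrated sampler optimistic on average. All proofs are in Appendix A.

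**Proposition 1 (Optimism).** Let the sampler be $\varepsilon$-calibrated with $0<\varepsilon\le\varepsilon_0$, and let $\delta\in(0,1]$. If

$$\kappa\ge C\sqrt{1+\frac{\log(|\mathcal A|/\delta)}{\log(1/\varepsilon)}},$$

then at every history $\mathbb EF(\mu_t+G)\le\mathbb EF(\mu_t+\kappa X)+10\delta$. If $\varepsilon=0$, this holds for $\kappa\ge12$ without the additive term.

We use the exact case as a tool and do not count it as a contribution. The point is the dependence on $\varepsilon$, which covers the discrete laws of finite ensembles.

### 3.2 A decoy that no inflation can escape

A sampler that only explores too little can be repaired by inflating it. To rule out this repair, we let two blocks of actions compete.

Let $\mathcal A=\{0,1\}\times\{\pm1\}^d$, let $\pi_{ref}$ be uniform, and let $\theta^0,\theta^1\sim N(0,I_d)$ be independent. The *decoy* and *target* blocks have rewards

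$$r(0,z)=\Delta+u\frac{\langle\theta^0,z\rangle}{\sqrt d},\qquad r(1,z)=w\frac{\langle\theta^1,z\rangle}{\sqrt d}.$$

Given a level $1\le L\le\sqrt d/32$, set

$$\lambda_0=\frac{\sqrt d}{32L},\quad H=\min\Big\{T,\Big\lfloor\frac{\lambda_0^2}{16\beta^2}\Big\rfloor\Big\},\quad u=\sqrt{\frac dH},\quad w=4\lambda_0u,\quad\Delta=\frac{w\sqrt d}4.\tag{4}$$

The blocks stay independent under the posterior. We use two samplers, both of which treat the blocks independently and are exact on the decoy. Once a target action has been played, they are exact on the target too. Until then they act on the target as follows.

- The **clipped sampler** truncates each coordinate of an exact draw to $[-Lw,Lw]$.
- The **coordinate sampler** sets $X_{(1,z)}=wZz_I$, where $Z\sim N(0,1)$ and $I$ is an independent uniform index in $[d]$.

The best action typically lies in the target. However, the largest sampled perturbation lies in the decoy, and rescaling preserves this ordering.

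## 4 Theory

### 4.1 The price of calibration

An *inflation rule* may choose $\kappa_t\ge0$ using the prior, the sampler, the history and the drawn vector $X$.

**Theorem 1 (Lower bound).** Let $d\ge C$, $d^2\le T\le e^{cd}$, $0<\beta\le1/(32\sqrt d)$ and $e^{-cd}\le\varepsilon\le1/2$. In each case below there are a prior of rank $2d$ on $2^{d+1}$ actions and a sampler such that every inflation rule has

$$R_T\ge c\min\{\lambda d\sqrt T,\ \lambda^2d/\beta\}.$$

- **(a)** Here $\lambda=\sqrt{d/\log(1/\varepsilon)}$. The sampler is subgaussian and $\varepsilon$-calibrated. On any $j$ actions, its law is within $j\varepsilon$ of the exact law in total variation.
- **(b)** Here $\lambda=\sqrt{d/\log(1/\varepsilon)}$. The sampler is an $\varepsilon$-calibrated ensemble with $O(d/\varepsilon^2)$ members at each history.
- **(c)** Here $\lambda=\sqrt{d/\log T}$. The sampler has exact one-action marginals and the exact covariance matrix $\Sigma_t$.

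An $n$-member ensemble has atoms of mass at least $1/n$, so its calibration error is at least $1/(2n)$. Polynomially large ensembles are thus confined to the regime $\lambda\gtrsim\sqrt{d/\log d}$.

Part (c) concerns the diagnostic used for POETS, which correlates the ensemble's advantage variance with the squared error of its mean. For any given candidate and baseline, both quantities equal those of the exact posterior in this example.

**Theorem 2 (Upper bound).** Consider any prior as in Section 2 and any $\varepsilon$-calibrated sampler with $0\le\varepsilon\le\varepsilon_0$. Set

$$\kappa=C\sqrt{1+\frac{\log(|\mathcal A|T)}{\log(1/\varepsilon)}}\quad\text{if }\varepsilon>0,\qquad\kappa=12\quad\text{if }\varepsilon=0.$$

Then

$$R_T\le14\kappa\sqrt{T\gamma_T\log|\mathcal A|}+10.$$

If the sampler is subgaussian, then also $R_T\le24\kappa^2\gamma_T/\beta+10$. For exact Thompson sampling, both bounds hold with $\kappa=1$.

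**Corollary 1.** Take the parameter range of Theorem 1, with $\varepsilon\le\varepsilon_0$ and $\lambda=\sqrt{d/\log(1/\varepsilon)}$. Consider priors of rank at most $2d$ on at most $2^{d+1}$ actions, and subgaussian $\varepsilon$-calibrated samplers. The worst-case regret $R_T^*$ of the best inflation rule satisfies

$$c\min\Big\{\lambda d\sqrt T,\frac{\lambda^2d}\beta\Big\}\le R_T^*\le C\min\Big\{\lambda d\sqrt{T\log T},\frac{\lambda^2d\log T}\beta\Big\}.$$

This follows from the two theorems, because $\gamma_T\le d\log(1+T)$ and $\kappa=O(\lambda)$.

> **Takeaway 1.** In this range, calibration error costs a factor $\lambda$ in the $\sqrt T$ rate and $\lambda^2$ in the fast rate, up to logarithms. Tuning the inflation cannot remove it.

### 4.2 Exact calibration still needs inflation

Call a sampler *$k$-wise exact* if, at every history, any $k$ coordinates of $X$ have the same joint law as those of $G$.

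**Theorem 3.** For every $k\ge2$ there are $\kappa_k>1$ and $c_k>0$ with the following property. For all sufficiently large $N$ and all $0<\beta\le c_k/\sqrt N$, there are a prior of rank at most $(k+1)N$ on $(k+1)^N+1$ actions and a $k$-wise exact sampler such that every inflation rule with values in $[0,\kappa_k]$ has

$$R_T\ge T/2\qquad\text{for all }T\le e^{c_kN}.$$

By Theorem 2, the same sampler with $\kappa=12$ has regret $O_k(N\sqrt{T\log T})$. At $T=\lfloor e^{c_kN}\rfloor$, a constant rescaling therefore separates linear regret from $\sqrt T\,\mathrm{polylog}\,T$.

> **Takeaway 2.** No fixed order of exact calibration justifies playing samples unchanged. After constant inflation, pairs are enough.

## 5 Related work

### 5.1 Approximate Thompson sampling

Agrawal and Goyal (2013) and Abeille and Lazaric (2017) obtain frequentist regret $\tilde O(d^{3/2}\sqrt T)$ from concentration, anti-concentration and inflation of order $\sqrt d$. This corresponds to constant $\varepsilon$ in Theorem 2. Exact Bayesian sampling (Russo and Van Roy, 2014) is the other endpoint, and we use their regret decomposition. Corollary 1 identifies the curve between the two.

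Hamidi and Bayati (2020) show that uninflated linear Thompson sampling can fail for exponentially long when its model is mismatched. Theorem 3 borrows the idea of trapping the learner at an uninformative action, but keeps every $k$-action posterior marginal correct.

Phan et al. (2019) and Huang et al. (2024) measure approximation error by divergences between whole posteriors. Janz et al. (2026) analyze a specific Gaussian ensemble algorithm. Wen et al. (2021) show that marginal predictions of outcomes are insufficient for decisions, and give guarantees from joint predictions whose order grows with the number of arms. For fast rates of optimistic algorithms under KL regularization, see Ji et al. (2026).

### 5.2 Suprema of random processes

Proposition 1 belongs to the majorizing measure theory of Fernique and Talagrand (Talagrand, 1987). Lemma 1 is a version of the known chaining upper bound, in the form used by Liu (2025) and Zadik (2026). We treat nonzero means as van Handel (2025) does. Pathak and Zhivotovskiy (2026) prove non-Gaussian lower bounds under a condition on translates of the joint law, which excludes finite ensembles.

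Lemma 2 uses the classical outer-function construction from Szegő's theorem. Bounding oscillation through characteristic functions goes back to Berman's work on local times. The frequency averaging in Lemma 3 is in the spirit of Esseen's inequality.

## 6 Conclusion

For Gaussian priors, calibrated advantages do yield a regret guarantee once the samples are inflated. The guarantee improves only with the logarithm of the calibration accuracy, and this dependence is unavoidable.

**Limitations & Future Work:** Our samplers have the exact posterior mean. The examples show what calibration alone can certify; we do not claim that Poisson-bootstrapped training produces them. The lower bounds concern learners that act on a rescaled sample, and do not apply to one that separately optimizes a confidence bound. We have not determined the smallest sufficient inflation for $k$-wise exact samplers, or whether it tends to $1$ as $k$ grows.

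## A Proofs

### A.1 Proof sketches

*Proposition 1.* Chaining bounds a Gaussian maximum from above by an entropy integral. Characteristic functions of advantages bound the sampler's maximum from below by a similar integral. Calibration error caps the entropy in the second integral at order $\log(1/\varepsilon)$, and inflation compensates for the cap.

*Theorem 1.* The decoy's signal is so weak that it stays uncertain for $H$ rounds. Throughout, with high probability, some decoy action has both a higher mean and at least as large a perturbation as every target action.

*Theorem 2.* Optimism reduces regret to the expected perturbation of the played action, which (2) controls.

*Theorem 3.* A parity constraint on $k+1$ Gaussian signs is invisible to any $k$ coordinates, but lowers their expected maximum. Independent copies amplify the deficit until a safe action almost always wins.

### A.2 Formal proofs

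For a probability vector $p$ on $\mathcal A$, with sums restricted to its support, define

$$K_\omega(a)=\sum_bp(b)e^{-\omega^2s(a,b)^2/2},\quad\Psi(\omega)=-\sum_ap(a)\log K_\omega(a),\quad\mathcal I(p)=\int_0^\infty\frac{\Psi(\omega)}{\omega^2}d\omega.$$

Since $s\le2$, we have $0\le\Psi(\omega)\le\min\{2\omega^2,\log|\mathcal A|\}$, so $\mathcal I(p)$ is finite. For the sampler, define

$$\varphi_{ab}(\omega)=\big|\mathbb Ee^{i\omega(X_a-X_b)}\big|,\quad\Lambda(\omega)=-\sum_ap(a)\log\sum_bp(b)\varphi_{ab}(\omega),\quad\mathcal I_X(p)=\int_0^\infty\frac{\Lambda(\omega)}{\omega^2}d\omega.$$

Then $\mathcal I_X(p)\ge0$, and a change of variables gives $\mathcal I_{\kappa X}(p)=\kappa\mathcal I_X(p)$.

**Proof of Proposition 1.** Fix $m\in\mathbb R^{\mathcal A}$, and let $p$ be the law of a maximizer of $m+G$. Lemmas 1 and 2 give

$$\mathbb E\max(m+G)\le\langle p,m\rangle+3.75\,\mathcal I(p),\qquad\mathbb E\max(m+\kappa X)\ge\langle p,m\rangle+\frac\kappa\pi\mathcal I_X(p).\tag{5}$$

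If $\varepsilon=0$, then $\mathcal I_X(p)=\mathcal I(p)$. Since $3.75\pi<12$, the first expectation is at most the second.

Now let $\varepsilon>0$. Put

$$\ell=\log(1/\varepsilon),\qquad\eta=\min\Big\{1,\frac{\ell}{200\log(|\mathcal A|/\delta)}\Big\}.$$

For $v\in[1,3]$ we have $\int_0^\infty\Lambda(v\omega)\omega^{-2}d\omega\le3\mathcal I_X(p)$. Average this over the variable $V$ of Lemma 3. That lemma and the convexity of $-\log$ yield

$$3\mathcal I_X(p)\ge\int_0^\infty\Big(-\sum_ap(a)\log\sum_bp(b)e^{-\min\{\omega^2s(a,b)^2,\ell\}/200}\Big)\frac{d\omega}{\omega^2}.\tag{6}$$

Let $\omega'=\omega/(10\sqrt\eta)$, $k_{ab}=e^{-\omega'^2s(a,b)^2/2}$ and $\delta'=\delta/|\mathcal A|$. By the choice of $\eta$,

$$e^{-\min\{\omega^2s(a,b)^2,\ell\}/200}\le\max\{k_{ab},\delta'\}^\eta\le\big(k_{ab}+\delta'(1-k_{ab})\big)^\eta.$$

Since $x^\eta$ is concave, the inner sum in (6) is at most $(K+\delta'(1-K))^\eta$, where $K=K_{\omega'}(a)$. Moreover,

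$$-\log\big(K+\delta'(1-K)\big)\ge-\log K-\delta'\frac{1-K}K,\qquad K\ge\max\{p(a),e^{-2\omega'^2}\}.$$

The bracket in (6) is therefore at least $\eta[\Psi(\omega')-\delta(1-e^{-2\omega'^2})]$. Change variables and use $\int_0^\infty(1-e^{-2x^2})x^{-2}dx=\sqrt{2\pi}$ to get

$$\mathcal I_X(p)\ge\frac{\sqrt\eta}{30}\big(\mathcal I(p)-\sqrt{2\pi}\,\delta\big).$$

For large enough $C$, the hypothesis gives $\kappa\ge360/\sqrt\eta$, and hence $\kappa/\pi\ge3.75\cdot30/\sqrt\eta$. As $\mathcal I_X(p)\ge0$, it follows that $\frac\kappa\pi\mathcal I_X(p)\ge3.75\,\mathcal I(p)-10\delta$. By (5), for every $m$,

$$\mathbb E\max(m+G)\le\mathbb E\max(m+\kappa X)+10\delta.$$

Finally, $F(r)=\mathbb E_\xi\max_a[r(a)+\beta\log\pi_{ref}(a)+\beta\xi_a]$ for independent standard Gumbel variables $\xi_a$ shifted to have mean zero. In both cases, apply the comparison with $m=\mu_t+\beta\log\pi_{ref}+\beta\xi$ and average over $\xi$. ∎

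**Proof of Theorem 1.** Use the instance of Section 3.2. For (a) and (b), take the clipped sampler with $L=\sqrt{2\log(4/\varepsilon)}$. For (c), take the coordinate sampler with $L=\sqrt{2\log(200T)}$. For small $c$ and large $d$, we have $1\le L\le\sqrt d/32$, and $\lambda_0$ is within a constant factor of $\lambda$.

*Step 1: parameters.* The assumptions $T\ge d^2$ and $\beta\le1/(32\sqrt d)$ give $H\ge16\lambda_0^2d$. Thus (4) implies

$$4u\le w\le1,\qquad Lw=\frac{u\sqrt d}8,\qquad\beta\le\frac w{16\sqrt d},\qquad\sqrt H\ge\min\Big\{\sqrt T,\frac{\lambda_0}{6\beta}\Big\}.\tag{7}$$

In particular, the prior variances are at most $1$.

*Step 2: calibration.* Both samplers are symmetric, hence centered. Clipping changes a given coordinate with probability at most $e^{-L^2/2}=\varepsilon/4$. This proves the total variation claim and gives Kolmogorov error at most $\varepsilon/2$ for every pair.

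Within a block, $|X_a-X_b|\le|G_a-G_b|$. By symmetry,

$$\mathbb Ee^{x(X_a-X_b)}=\mathbb E\cosh\big(x(X_a-X_b)\big)\le e^{x^2s(a,b)^2/2}.$$

Across blocks, the same bound follows from independence and $|X_a|\le|G_a|$. So the clipped sampler is subgaussian, and (3) applies.

The coordinate sampler has target marginals $N(0,w^2)$ and target covariances $w^2\langle z,z'\rangle/d$. These are exact while the target is unplayed.

*Step 3: the decoy stays uncertain.* Fix $t\le H$ and a history with no target play. The posterior precision of $\theta^0$ is $P=I+\frac{u^2}d\sum_{j<t}z_jz_j^\top$, where $z_j$ is the sign vector played in round $j$. Its diagonal entries are at most $2$, so $(P^{-1})_{ii}\ge1/P_{ii}\ge1/2$. Hence

$$\mathbb E\max_zG_{(0,z)}=\frac u{\sqrt d}\sum_i\sqrt{\tfrac2\pi(P^{-1})_{ii}}\ge u\sqrt{d/\pi}.$$

Let $S=\{z:\mu_t(0,z)\ge\Delta\}$. Since $\mu_t(0,z)-\Delta$ is odd in $z$, the set $S\cup(-S)$ is the whole cube. Let $M$ and $M'$ be the maxima of $G_{(0,z)}$ over $S$ and over $-S$. They have the same law, and for any fixed $z_0\in S$,

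$$\max\{M,M'\}\le M+M'+|G_{(0,z_0)}|.$$

Thus $2\mathbb EM\ge u(\sqrt{d/\pi}-1)\ge u\sqrt d/2$ for large $d$. All decoy variances are at most $u^2$, so Gaussian concentration and (7) give

$$\mathbb P(M<Lw)\le e^{-d/128}.\tag{8}$$

Call a draw *blocking* if $\max_{z\in S}X_{(0,z)}\ge Lw\ge\max_zX_{(1,z)}$. The second inequality always holds for the clipped sampler. For the coordinate sampler, it fails with probability at most $e^{-L^2/2}=1/(200T)$.

*Step 4: finite ensembles.* For (b), at each history take $n/2$ independent draws from the clipped sampler together with their negatives, where $n=2\lceil Cd/\varepsilon^2\rceil$. This ensemble is centered. We exclude three events.

- Some pair has Kolmogorov error above $\varepsilon$. By Step 2 and the Dvoretzky–Kiefer–Wolfowitz inequality, this has probability at most $2|\mathcal A|^2e^{-n\varepsilon^2/4}\le1/8$.
- The ensemble average of $\max_{a,b} Z_{ab}^2$ exceeds $16\log|\mathcal A|$. By (3) and Markov's inequality, this has probability at most $7/16$.
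- The history is as in Step 3 and some member is not blocking. By (8), this has probability at most $ne^{-d/128}\le1/8$.

The probabilities sum to less than $1$. Generate the ensemble conditionally on avoiding all three events, and count this as auxiliary randomness. The result is $\varepsilon$-calibrated, and at the histories of Step 3 all its members are blocking.

*Step 5: regret.* Consider a blocking draw at a history as in Step 3, and any $\kappa\ge0$. Some decoy action has sampled reward at least $\Delta+\kappa Lw$. Every target action has sampled reward at most $\kappa Lw$. By (7), $\Delta/\beta\ge4d$, so the policy gives the target mass at most $2^de^{-4d}\le e^{-3d}$.

Under any inflation rule, the probability of a target play in the first $H$ rounds is therefore at most

$$T\big(e^{-d/128}+e^{-3d}\big)+\tfrac1{200}\le\tfrac1{100}.$$

Let $M_i=\max_zr(i,z)\ge0$. Then

$$\mathbb EM_1=w\sqrt{2d/\pi}\ge0.79w\sqrt d,\qquad\mathbb EM_1^2\le w^2d,\qquad\mathbb EM_0=\Delta+u\sqrt{2d/\pi}\le0.45w\sqrt d.$$

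For $t\le H$, Cauchy–Schwarz gives

$$\mathbb EJ(\pi_t,r)\le\mathbb Er(a_t)\le\mathbb EM_0+\tfrac1{10}\sqrt{\mathbb EM_1^2}\le0.55w\sqrt d.$$

Also $F(r)\ge M_1-\beta\log|\mathcal A|\ge M_1-w\sqrt d/16$. Each of the first $H$ rounds thus has expected regret at least $w\sqrt d/6$. Later rounds have nonnegative regret, so

$$R_T\ge\tfrac23\lambda_0d\sqrt H\ge\tfrac19\min\{\lambda_0d\sqrt T,\ \lambda_0^2d/\beta\}.\qquad∎$$

**Proof of Theorem 2.** Condition on the history. Since $X$ is independent of $r$ and $\pi_t$ maximizes $J(\cdot,\mu_t+\kappa X)$,

$$\mathbb E[F(r)-J(\pi_t,r)]=\big[\mathbb EF(\mu_t+G)-\mathbb EF(\mu_t+\kappa X)\big]+\kappa\mathbb E\langle\pi_t,X\rangle.$$

Proposition 1 with $\delta=1/T$ bounds the bracket by $10/T$. For exact Thompson sampling the bracket vanishes.

Let $b$ minimize $\sigma_t$, so that $s(a,b)\le2\sigma_t(a)$ for all $a$. As $\mathbb EX_b=0$, Cauchy–Schwarz and Definition 1 give

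$$\mathbb E\langle\pi_t,X\rangle=\mathbb E[X_{a_t}-X_b]\le8\sqrt{\log|\mathcal A|\cdot\mathbb E\sigma_t^2(a_t)}.$$

Average over histories, sum over $t$, and apply Jensen's inequality, Cauchy–Schwarz and (2). This proves the first bound, since $8\sqrt3<14$.

For a subgaussian sampler, put $x_a=\kappa(X_a-X_b)/\beta$, $v_a=\kappa^2s(a,b)^2/\beta^2$ and $\bar\pi=\pi_{\mu_t}$. Then $\pi_t\propto\bar\pi e^x$. The Gibbs variational inequality gives

$$\langle\pi_t,2x-2v\rangle\le D_{KL}(\pi_t\|\bar\pi)+\log\sum_a\bar\pi(a)e^{2x_a-2v_a}.$$

The last term has nonpositive expectation, by Jensen's inequality and subgaussianity. Also

$$D_{KL}(\pi_t\|\bar\pi)=\langle\pi_t,x\rangle-\log\langle\bar\pi,e^x\rangle\le\langle\pi_t,x\rangle-\langle\bar\pi,x\rangle,$$

and $\mathbb E\langle\bar\pi,x\rangle=0$. Thus $\mathbb E\langle\pi_t,x\rangle\le2\mathbb E\langle\pi_t,v\rangle$, which implies

$$\kappa\mathbb E\langle\pi_t,X\rangle\le8\kappa^2\,\mathbb E\sigma_t^2(a_t)/\beta.$$

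Summing with (2) proves the second bound. ∎

**Proof of Theorem 3.** Put $q=k+1$ and $\delta=2^{-k}/(k+2)$. We use the classical parity construction for limited independence. Let $Q$ have density $1+\prod_{i\le q}(-\operatorname{sign}g_i)$ with respect to $N(0,I_q)$. Integrating out one coordinate removes the product, so any $k$ coordinates are independent standard normals. Direct integration gives

$$Q(\max_ig_i\le x)=\Phi(x)^q+\Phi(-|x|)^q.$$

Let $m$ and $m'$ be the expected maxima under $N(0,I_q)$ and under $Q$. Then $m'\ge0$. Since $\Phi(-x)\ge(1-x)/2$ on $[0,1]$,

$$m-m'=\int_{\mathbb R}\Phi(-|x|)^qdx\ge\delta.$$

Take actions $z\in[q]^N$, one safe action $\circ$, and uniform $\pi_{ref}$. With independent standard normal $\theta_{j,i}$, set

$$r(z)=N^{-1/2}\sum_{j\le N}\theta_{j,z_j},\qquad r(\circ)=(m-\delta/3)\sqrt N.$$

While only $\circ$ has been played, the posterior equals the prior. At such histories, the sampler sets $X_\circ=0$ and forms $X_z$ by replacing the rows of $\theta$ with independent draws from $Q$. At all other histories it is exact. Any $k$ actions involve at most $k$ entries of each row, so the sampler is $k$-wise exact.

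Set $\kappa_k=1+\delta/(6m)$, and assume $\beta\le\delta/(24\sqrt N\log q)$. The density of $Q$ is at most $2$, so Gaussian concentration gives $Q(|\max_ig_i-m|>x)\le4e^{-x^2/2}$. By Hoeffding's inequality for subgaussian variables, with probability at least $1-e^{-c\delta^2N}$,

$$\max_zX_z\le(m'+\delta/6)\sqrt N\le(m-5\delta/6)\sqrt N.$$

On this event, for any $\kappa\in[0,\kappa_k]$, the safe action leads every other sampled reward by at least $\delta\sqrt N/3$. The policy then leaves $\circ$ with probability at most $q^Ne^{-\delta\sqrt N/(3\beta)}\le q^{-7N}$. For small $c_k$ and large $N$, the probability of leaving $\circ$ within $e^{c_kN}$ rounds is at most $1/32$.

The variable $\max_zr(z)-r(\circ)$ has mean $\delta\sqrt N/3$ and variance at most $1$. For $\delta^2N\ge9$, its second moment is at most $2\delta^2N/9$. In each of these rounds, Cauchy–Schwarz therefore gives

$$\mathbb EJ(\pi_t,r)\le\mathbb Er(a_t)\le r(\circ)+\delta\sqrt N/12.$$

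On the other hand, $\mathbb EF(r)\ge m\sqrt N-\beta\log|\mathcal A|\ge(m-\delta/12)\sqrt N$. The regret per round is at least $\delta\sqrt N/6\ge1/2$. ∎

### A.3 Lemmas

**Lemma 1.** Let $\tau$ be a random action with law $p$, arbitrarily coupled with $G$. Then $\mathbb EG_\tau\le3.75\,\mathcal I(p)$.

*Proof.* Define $q_\omega(b\mid a)=p(b)e^{-\omega^2s(a,b)^2/2}/K_\omega(a)$. It satisfies

$$D_{KL}\big(q_\omega(\cdot\mid a)\,\|\,p\big)+\frac{\omega^2}2\sum_bq_\omega(b\mid a)s(a,b)^2=-\log K_\omega(a).\tag{9}$$

Let $\omega_j=4^j\omega_0$ for $j\in\mathbb Z$. Given $(G,\tau)$, draw $\tau_j\sim q_{\omega_j}(\cdot\mid\tau)$ independently. As $j\to-\infty$ the kernel tends to $p$, so $\mathbb EG_{\tau_j}\to0$. As $j\to\infty$ it concentrates on actions at distance zero from $\tau$, so $\mathbb EG_{\tau_j}\to\mathbb EG_\tau$.

Fix $j$ and define $\alpha>0$ by $\alpha^{-2}=\omega_j^{-2}+\omega_{j+1}^{-2}$. The triangle inequality and Cauchy–Schwarz give

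$$\alpha^2s(\tau_j,\tau_{j+1})^2\le\omega_j^2s(\tau,\tau_j)^2+\omega_{j+1}^2s(\tau,\tau_{j+1})^2.\tag{10}$$

Let $f(b,b')=\alpha(G_{b'}-G_b)-\alpha^2s(b,b')^2/2$. The Gibbs variational inequality gives

$$\mathbb E[f(\tau_j,\tau_{j+1})\mid G,\tau]\le\sum_{i\in\{j,j+1\}}D_{KL}\big(q_{\omega_i}(\cdot\mid\tau)\,\|\,p\big)+\log\sum_{b,b'}p(b)p(b')e^{f(b,b')}.$$

The last term has nonpositive expectation, because $\mathbb Ee^{f(b,b')}=1$. Combining this with (9) and (10),

$$\mathbb E[G_{\tau_{j+1}}-G_{\tau_j}]\le\frac{\Psi(\omega_j)+\Psi(\omega_{j+1})}\alpha,\qquad\frac1\alpha=\frac{\sqrt{17}}{4\omega_j}=\frac{\sqrt{17}}{\omega_{j+1}}.$$

Summing gives $\mathbb EG_\tau\le\frac{5\sqrt{17}}4\sum_j\Psi(\omega_j)/\omega_j$. Average over $\log\omega_0$ uniform on $[0,\log4]$. The sum becomes $\mathcal I(p)/\log4$, and $5\sqrt{17}/(4\log4)<3.75$. ∎

**Lemma 2.** For every integrable mean-zero $X$, every $m\in\mathbb R^{\mathcal A}$ and every probability vector $p$,

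$$\mathbb E\max_a(m_a+X_a)\ge\langle p,m\rangle+\frac1\pi\mathcal I_X(p).$$

*Proof.* For $a$ in the support of $p$, put $k_a(\omega)=\sum_bp(b)\varphi_{ab}(\omega)\in[p(a),1]$. The function $U_a=-\frac12\log k_a$ is bounded, continuous, even and nonnegative. On $\operatorname{Re}z>0$ define

$$h_a(z)=\frac1\pi\int_{\mathbb R}\frac{z\,U_a(\omega)}{z^2+\omega^2}d\omega.$$

This function is holomorphic, and real for real $z$. By evenness, its real part is the Poisson integral of $U_a$. Thus $\operatorname{Re}h_a$ is bounded, and $\operatorname{Re}h_a(x+iy)\to U_a(y)$ as $x\downarrow0$.

Let $Y=m+X$, $M=\max_aY_a$, and

$$f(z)=\sum_ap(a)\exp\big(h_a(z)+z(Y_a-M)\big).$$

Since $Y_a\le M$, this function is bounded and holomorphic on the right half-plane. For $0<x<\nu$, the Poisson formula gives

$$f(\nu)=\frac1\pi\int_{\mathbb R}f(x+iy)\frac{\nu-x}{(\nu-x)^2+y^2}dy.\tag{11}$$

Removing the factors $e^{x(Y_a-M)}$ from $f(x+iy)$ changes it by $O(x)$ in $L^1$, uniformly in $y$. The common factor $e^{-iyM}$ has modulus one. What remains satisfies

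$$\mathbb E\Big|\sum_ap(a)e^{h_a(x+iy)+iyY_a}\Big|^2\le\sum_{a,b}p(a)p(b)e^{\operatorname{Re}h_a+\operatorname{Re}h_b}\varphi_{ab}(y)\le\sum_ap(a)e^{2\operatorname{Re}h_a(x+iy)}k_a(y).$$

The second inequality uses AM–GM and $\varphi_{ab}=\varphi_{ba}$. The right side is bounded and tends to $1$ as $x\downarrow0$. Taking expectations in (11) and using dominated convergence gives $\mathbb Ef(\nu)\le1$.

Apply $e^t\ge1+t$ to each term of $f(\nu)$ and rearrange:

$$\mathbb EM-\langle p,m\rangle\ge\sum_ap(a)\frac{h_a(\nu)}\nu=\frac1\pi\int_0^\infty\frac{\Lambda(\omega)}{\nu^2+\omega^2}d\omega.$$

Let $\nu\downarrow0$ and use monotone convergence. ∎

**Lemma 3.** Let $V$ be the sum of two independent uniform variables on $[1/2,3/2]$. If $Z$ is within Kolmogorov distance $\varepsilon\in(0,\varepsilon_0]$ of $N(0,1)$, then for all $x\ge0$,

$$\mathbb E_V\big|\mathbb E_Ze^{ixVZ}\big|\le\exp\big(-\min\{x^2,\log(1/\varepsilon)\}/200\big).$$

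*Proof.* Let $W=Z-Z'$ for an independent copy $Z'$. Then $W$ is within Kolmogorov distance $2\varepsilon$ of $N(0,2)$. Put

$$g(y)=\mathbb E\cos(Vy)=\cos(2y)\Big(\frac{\sin(y/2)}{y/2}\Big)^2,\qquad S(x)=\mathbb E_V\big|\mathbb E_Ze^{ixVZ}\big|^2=\mathbb Eg(xW).$$

The function $g$ is smooth with $g'(y)=O(y^{-2})$, so $B=\int|g'|$ is finite. Set $\varepsilon_0=\min\{1/200,(8B)^{-2}\}$.

Suppose $x\ge1$, and let $h=\min\{x^2,\log(1/\varepsilon)\}\ge1$. Rescaling the argument of $g$ preserves its total variation. Integration by parts therefore gives

$$S(x)\le\mathbb Ee^{-x^2V^2}+2B\varepsilon\le e^{-h}+\tfrac14e^{-h/2}\le e^{-h/2}.$$

Suppose $x\le1$. We have $\mathbb P(1/2<|W|\le1)\ge0.24-8\varepsilon\ge1/5$. On this event, $x/2\le xV|W|\le3$. Since $1-\cos y\ge y^2/5$ on $[0,\pi]$, it follows that $S(x)\le1-x^2/100\le e^{-x^2/100}$.

In both cases, Cauchy–Schwarz bounds the quantity in the lemma by $\sqrt{S(x)}$, which proves the claim. ∎
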